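\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathsf{M}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Sharing a Link Among Many Tests: Single-Letter Limits of Distributed Hypothesis Testing for General Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $L$ independent binary hypothesis testing applications that share the link between a sensor and a decision center. The observations are i.i.d.\ over finite alphabets, and the two hypotheses of each application are arbitrary, with finite divergence. Communication takes a fixed number of rounds under an expected-rate constraint. We determine the smallest total rate that supports given type-II error exponents and type-I error thresholds, up to an additive term that does not scale with $L$. This requires one of two conditions: the center may return one preliminary bit per application, or the type-I constraints are imposed only when a bounded number of applications are in alert. The limiting rate per application thus has a single-letter formula for general hypotheses. For one-way communication and threshold $\epsilon$, the optimal tradeoff is Han's exponent at $1-\epsilon$ times the Wyner--Ziv rate. Under the second condition, the one-way result extends to discrete memoryless channels, and to two decision centers whose observations have the same joint law with the sensor's under the null hypothesis. For identical applications that test against independence, we find the exact one-way rate for every $L$.
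\end{abstract}

\begin{IEEEkeywords}
Distributed hypothesis testing, error exponents, expected-rate constraints, interaction, multiplexing.
\end{IEEEkeywords}

\section{Introduction}

We consider a sensor and a decision center that run many detection applications over one link. Each application distinguishes a normal situation (null hypothesis) from an alert (alternative hypothesis). Its missed detections, or \emph{type-II errors}, should be exponentially rare, while the probability of a false alarm, or \emph{type-I error}, must stay below a threshold. Such bandwidth sharing is the motivation that Hamad, Sarkiss, and Wigger \cite{HSW} give for expected-rate constraints. In their model each application is compressed separately. We ask for the limit of the shared link itself.

For a single application, the problem goes back to Ahlswede and Csisz\'ar \cite{AC}. Achievable exponents were obtained by quantization \cite{AC,Han} and binning \cite{SHA}, and later with interaction \cite{XK,KPD} and over noisy channels \cite{SG,SWnoisy}. Single-letter solutions are known for special hypotheses, such as testing against independence \cite{AC}, against conditional independence \cite{RW}, and against dependence \cite{WW}. None is known for general hypotheses at positive rate. Expected-rate constraints were introduced in \cite{SW}, which shows for testing against independence that a threshold $\epsilon$ reduces the required rate by the factor $1-\epsilon$. Networks with several centers are treated in \cite{HSW,HWS}.

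The result closest to ours is the converse bound in Wu and Watanabe \cite[Theorem~5]{WW}, which they credit to concurrent work (their reference~[7]). It concerns one application, one fixed-length message, and vanishing type-I error. It bounds the exponent by Han's exponent with the constraint $I(U;X)\le R$ relaxed to $I(U;X|Y)\le R$. This bound is loose even for testing against independence.

In this paper, we show that the bound becomes the exact answer when many applications share the link, for all finite-alphabet hypotheses with finite divergence. We need either one preliminary feedback bit per application, or that false alarms be controlled only when a vanishing fraction of the applications is in alert. Missed detections are controlled for every pattern of alerts. We prove the result for every fixed number of rounds and every threshold $\epsilon<1$, which requires a converse beyond the one in \cite{WW}. For one-way communication with few alerts, we also treat noisy links, and the network of \cite{HSW} when both centers have the same null statistics. An exact finite-$L$ formula for testing against independence shows that the two conditions cannot both be dropped. For a single application with general hypotheses our bounds do not meet.

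The gain has a simple source. After binning at rate $I(U;X|Y)$, the center may decode a wrong but plausible codeword during an alert. Detecting this with error exponent $\theta$ takes up to $n\theta$ further bits. A single checksum of that length can verify all the applications at once.

Several tools are borrowed. Sharing a check among many instances is familiar from amortized equality testing \cite{FKNN}. Our direct-sum step follows \cite{Kaspi,BR}, and conditioning on the decisions follows the change-of-measure arguments of \cite{TW,HSW}. Lemma~\ref{lem:coupling} extends the sequential coupling of \cite{WW} to interactive protocols and to conditioned laws.

\textit{Notation:} Logarithms are to base 2. Bit-strings are written in sans serif, and $\len(\M)$ is the length of $\M$. We write $U^k=(U_1,\ldots,U_k)$ and $Y_t^n=(Y_t,\ldots,Y_n)$. The set $\mathcal{T}_\mu^{(n)}(P)$ contains the sequences whose type is within $\mu$ of $P$ in every entry.

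\section{System Model}

For each application $j\in\{1,\ldots,L\}$, let $P_j$ and $Q_j$ be pmfs on a finite set $\mathcal{X}_j\times\mathcal{Y}_j$ with $0<D(P_j\|Q_j)<\infty$. The unknown \emph{pattern} is $h\in\{0,1\}^L$, and $|h|$ is its number of ones. The pairs of length-$n$ sequences $(\bX_j,\bY_j)$ are independent across $j$, and
\begin{subequations}
\begin{align}
\text{under } h_j=0&:\quad (\bX_j,\bY_j)\sim \text{i.i.d. } P_j;\\
\text{under } h_j=1&:\quad (\bX_j,\bY_j)\sim \text{i.i.d. } Q_j.
\end{align}
\end{subequations}
The sensor observes $\bX=(\bX_1,\ldots,\bX_L)$ and the center observes $\bY=(\bY_1,\ldots,\bY_L)$.

Fix an odd number $r$ of rounds. The terminals exchange bit-strings $\M_1,\ldots,\M_r$, and the sensor sends those with odd index. Each message has finitely many possible values and is computed from the sender's observations, the earlier messages, and the sender's private randomness. The center then produces guesses $\hat h_1,\ldots,\hat h_L$. For $s\in\{0,\ldots,L-1\}$, the error probabilities of application $j$ are
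\begin{equation}
\alpha_{j,n}\triangleq\max_{h:\,h_j=0,\ |h|\le s}\Pr\nolimits_h[\hat h_j=1],\qquad
\beta_{j,n}\triangleq\max_{h:\,h_j=1}\Pr\nolimits_h[\hat h_j=0].
\end{equation}

We also consider a system \emph{with screening}. There, $\M_1$ is preceded by a message $\M_{-1}$ from the sensor and a reply $\M_0\in\{0,1\}^L$ from the center. In this system we take $s=L-1$, so no pattern is excluded.

\begin{definition}
Fix exponents $\theta_j\in[0,D(P_j\|Q_j)]$ and thresholds $\epsilon_j\in[0,1)$. A total rate $R$ is \emph{achievable} if some sequence of codes satisfies, for all $j$,
\begin{subequations}\label{eq:constraints}
\begin{align}
\varlimsup_{n\to\infty}\ \max_h\ \frac1n\,\E_h\Big[\sum_k\len(\M_k)\Big]&\le R,\label{eq:rate}\\
\varlimsup_{n\to\infty}\alpha_{j,n}\le\epsilon_j,\qquad
\varliminf_{n\to\infty}\frac1n\log\frac1{\beta_{j,n}}&\ge\theta_j.\label{eq:errors}
\end{align}
\end{subequations}
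The infimum of the achievable rates is denoted $R_s^*$ without screening and $R^*_{\rm scr}$ with screening.
\end{definition}

The parameters $L$, $r$, and $s$ are held fixed as $n\to\infty$.

\section{Main Results}

\subsection{General Hypotheses}

Consider one pair $(P,Q)$, and let $\Delta_P$ be the set of pmfs whose support lies in that of $P$. For $\nu\in\Delta_P$, define
\begin{equation}\label{eq:phi}
c(\nu)\triangleq\min_{\pi:\ \pi_X=\nu_X,\ \pi_Y=\nu_Y}D(\pi\|Q),\qquad
\varphi(\nu)\triangleq c(\nu)-D(\nu\|P).
\end{equation}
For a finite-valued triple $(U,X,Y)$ with $P_{XY}\in\Delta_P$, define
\begin{equation}
\Theta(U)\triangleq\sum_u P_U(u)\,\varphi(P_{XY|U=u}),\qquad
\Gamma(U)\triangleq I(U;X|Y)+I(U;Y|X).
\end{equation}

\begin{definition}
We call $U=(U_1,\ldots,U_r)$ an \emph{$r$-round auxiliary} if $(X,Y)\sim P$ and the Markov chains $U_k\to(X,U^{k-1})\to Y$ for odd $k$ and $U_k\to(Y,U^{k-1})\to X$ for even $k$ hold. Let
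\begin{equation}\label{eq:rho}
\rho(\theta)\triangleq\min\big\{\Gamma(U):\ U\text{ is an $r$-round auxiliary with }\Theta(U)\ge\theta\big\}.
\end{equation}
\end{definition}

The choice $U=X$ gives $\Theta(U)=D(P\|Q)$, so \eqref{eq:rho} is feasible for $\theta\le D(P\|Q)$. By Lemma~\ref{lem:cont}, the minimum is attained with each $U_k$ taking at most $\max\{|\mathcal X|,|\mathcal Y|\}+2$ values. For $r=1$ we have $\Gamma(U)=I(U;X|Y)$, and
\begin{equation}
\Theta(U)=\min_{\pi_{UXY}:\ \pi_{UX}=P_{UX},\ \pi_{UY}=P_{UY}}D(\pi_{UXY}\|P_{U|X}Q)
\end{equation}
is Han's exponent \cite{Han}. For larger $r$, it is the interactive version of that exponent in \cite{KPD}.

Let $\rho_j$ be the function \eqref{eq:rho} for $(P_j,Q_j)$, and set
\begin{equation}
\rho_\Sigma\triangleq\sum_{j=1}^L(1-\epsilon_j)\,\rho_j(\theta_j).
\end{equation}
Let $\theta_{\max}$, $\rho_{\max}$, and $I_{\max}$ be the maxima over $j$ of $\theta_j$, $\rho_j(\theta_j)$, and $I_{P_j}(X;Y)$.

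\begin{thm}\label{thm:main}
For every $L$, every odd $r$, and every $s$,
\begin{subequations}\label{eq:main}
\begin{align}
\rho_\Sigma&\le R^*_{\rm scr}\le\rho_\Sigma+\theta_{\max},\\
\rho_\Sigma&\le R_s^*\le\rho_\Sigma+\theta_{\max}+rsI_{\max}.
\end{align}
\end{subequations}
If \eqref{eq:rate} constrains the maximum total length instead of the expected one, the same bounds hold with $\rho_{\max}$ added on the right.
\end{thm}
\begin{IEEEproof}
Section~\ref{sec:converse} gives the lower bounds and Appendix~\ref{app:ach} the upper bounds.
\end{IEEEproof}

Now let $r=1$, without screening, and replace the link by $\lfloor\kappa n\rfloor$ uses of a discrete memoryless channel of capacity $C>0$. Let $\kappa_s^*$ be the infimum of the values $\kappa$ for which \eqref{eq:errors} can be met.

\begin{thm}\label{thm:noisy}
Over a discrete memoryless channel, with $r=1$,
\begin{equation}
\rho_\Sigma\le\kappa_s^*\,C\le\rho_\Sigma+\theta_{\max}+sI_{\max}+\rho_{\max}.
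\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:noisy}.
\end{IEEEproof}

Dividing by $L$ gives the single-letter limit.

\begin{corollary}\label{cor:limit}
Let all applications have the same parameters $(P,Q,\theta,\epsilon)$, and let $s=o(L)$. Then
\begin{equation}
\lim_{L\to\infty}\frac{R^*_{\rm scr}}{L}=\lim_{L\to\infty}\frac{R_s^*}{L}=(1-\epsilon)\,\rho(\theta),
\end{equation}
under both the expected-length and the maximum-length constraint. For $r=1$, the ratio $\kappa_s^*C/L$ has the same limit.
\end{corollary}

The factor $1-\epsilon$ of \cite{SW} thus appears for general hypotheses, and it survives a hard constraint on the total bandwidth.

\subsection{Testing Against Independence}

For $Q=P_XP_Y$ and $r=1$ we have $\Theta(U)=I(U;Y)$. The rate needed by one application with vanishing type-I error is \cite{AC}
\begin{equation}
R_{\rm AC}(\theta)\triangleq\min_{P_{U|X}:\ I(U;Y)\ge\theta}I(U;X).
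\end{equation}

\begin{thm}\label{thm:ind}
Let $r=1$, and let all applications have the same parameters $(P,P_XP_Y,\theta,\epsilon)$. For every $L$ and every $s\le L-1$,
\begin{equation}\label{eq:ind}
\frac{R_s^*}{L}=(1-\epsilon)\Big[R_{\rm AC}(\theta)-\Big(1-\frac{s+1}{L}\Big)\theta\Big].
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:ind}.
\end{IEEEproof}

The case $L=1$ is the result of \cite{SW}. For $\theta>0$, separate compression of the applications is optimal if $s=L-1$ and strictly suboptimal otherwise. In particular, Corollary~\ref{cor:limit} can fail if there is neither screening nor a limit on the number of alerts. The case $s=0$, $\epsilon=0$ shows that the term $\theta_{\max}$ in the bound on $R_s^*$ cannot be removed.

\begin{example}
Let $X$ be a uniform bit, and let $Y$ differ from $X$ with probability $0.05$ under the null hypothesis and $0.5$ under the alternative. By Mrs.\ Gerber's lemma \cite{WZ}, the exponent $\theta=1-h_b(0.05+0.9d)$ has $R_{\rm AC}(\theta)=1-h_b(d)$, where $h_b$ is the binary entropy function and $d\in[0,1/2]$. For $\epsilon=0$ and $s=0$, the optimal rates per application are as follows.
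\begin{center}
\begin{tabular}{|c|c||c|c|c|}
\hline
$d$ & $\theta$ & $L=1$ & $L=10$ & $L\to\infty$\\
\hline\hline
$0$ & $0.714$ & $1.000$ & $0.358$ & $0.286$\\
$0.05$ & $0.547$ & $0.714$ & $0.221$ & $0.167$\\
$0.2$ & $0.222$ & $0.278$ & $0.078$ & $0.056$\\
\hline
\end{tabular}
\end{center}
\end{example}

\subsection{Two Decision Centers}

We return to the network of \cite{HSW}. The sensor sends a common message $\M_0$ to two centers and a private message $\M_i$ to center $i\in\{1,2\}$. There is no feedback. The network carries $L$ identical applications, each with observations $(X,Y_1,Y_2)$. We assume that $(X,Y_1)$ and $(X,Y_2)$ have the \emph{same} pmf $P$ under the null hypothesis. Under the alternative they have arbitrary pmfs $Q^{(1)}$ and $Q^{(2)}$ with $D(P\|Q^{(i)})<\infty$. Let $\Theta_i$ be the functional $\Theta$ for $(P,Q^{(i)})$.

Center $i$ must satisfy \eqref{eq:errors} with $(\theta_i,\epsilon_i)$ for each application, where $\epsilon_i<1$. Link $i\in\{0,1,2\}$ has expected rate at most $LR_i$. For fixed $s$, let $\mathcal R^*$ be the closure of the set of nonnegative tuples $(R_0,R_1,R_2,\theta_1,\theta_2)$ that are achievable for some $L>s$.

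\begin{thm}\label{thm:bc}
Under these assumptions, $\mathcal R^*$ is the set of nonnegative tuples for which there exist numbers $\sigma_S\ge0$ with sum at most 1 and finite-valued auxiliaries $(U_0^S,U_1^S,U_2^S)\to X\to Y$, indexed by the nonempty sets $S\subseteq\{1,2\}$, such that $(X,Y)\sim P$ and, for $i\in\{1,2\}$,
\begin{subequations}\label{eq:bc}
\begin{align}
R_0&\ge\sum_S\sigma_S\,I(U_0^S;X|Y),\\
R_i&\ge\sum_{S\ni i}\sigma_S\,I(U_i^S;X|U_0^S,Y),\\
1-\epsilon_i&\le\sum_{S\ni i}\sigma_S,\\
\theta_i&\le\Theta_i(U_0^S,U_i^S)\quad\text{whenever }i\in S\text{ and }\sigma_S>0.
\end{align}
\end{subequations}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:bc}.
\end{IEEEproof}

Rate-sharing among three variants, as in \cite[Theorem~1]{HSW}, is therefore optimal here for arbitrary alternatives. Centers with different null statistics are not covered.

\section{Converse Proof to Theorem~\ref{thm:main}}\label{sec:converse}

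A \emph{protocol} is a finite sequence of finite-valued messages, each computed by one terminal from its observation, the earlier messages, and its private randomness. Averaging over the two independent sources of randomness shows that the transcript $V$ satisfies
\begin{equation}\label{eq:rect}
\Pr[V=v\,|\,x,y]=a(v,x)\,b(v,y),
\end{equation}
where $x$ and $y$ are the two observations and $a,b\ge0$ do not depend on their law. Moreover, each message is conditionally independent of the receiver's observation given the sender's observation and the earlier messages. We use two lemmas.

\begin{lemma}\label{lem:chain}
Let $(X_t,Y_t)$, $t=1,\ldots,m$, be independent pairs and let $W_t\triangleq(X^{t-1},Y_{t+1}^m)$. Let $V$ be the transcript, possibly empty, of a protocol on $(X^m,Y^m)$. For every finite-valued random variable $B$,
\begin{subequations}
\begin{align}
\sum_t I(B;X_t|Y_t,W_t,V)&\le I(B;X^m|Y^m,V),\\
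\sum_t I(B;Y_t|X_t,W_t,V)&\le I(B;Y^m|X^m,V).
\end{align}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:rect}, the conditional pmf of $(X_t^m,Y^{t-1})$ given $(Y_t,W_t,V)$ is a function of $x_t^m$ times a function of $y^{t-1}$. Hence $I(Y^{t-1};X_t|Y_t,W_t,V)=0$, and
\[
I(B;X_t|Y_t,W_t,V)\le I(B,Y^{t-1};X_t|Y_t,W_t,V)=I(B;X_t|X^{t-1},Y^m,V).
\]
Summing over $t$ gives the first inequality. Exchanging $X$ with $Y$ and reversing the order of the indices gives the second.
\end{IEEEproof}

\begin{lemma}\label{lem:single}
Fix $(P,Q)$, $\theta\le D(P\|Q)<\infty$, $\epsilon<1$, and a constant $K$. Consider a sequence of protocols on $(X^n,Y^n)$, each followed by a decision $A\in\{0,1\}$ of the center. Suppose that the transcript is cut into consecutive groups of messages $V=(V_1,\ldots,V_r)$ such that, under $P^n$,
\begin{equation}\label{eq:defect}
I(V_k;Y^n|X^n,V^{k-1})\le K\ \ (k\text{ odd}),\qquad I(V_k;X^n|Y^n,V^{k-1})\le K\ \ (k\text{ even}).
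\end{equation}
If $\varlimsup_n\Pr_P[A=1]\le\epsilon$ and $\varliminf_n-\frac1n\log\Pr_Q[A=0]\ge\theta$, then, under $P^n$,
\begin{equation}
I(V;X^n|Y^n)+I(V;Y^n|X^n)\ge n(1-\epsilon)\rho(\theta)-o(n).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lemma}.
\end{IEEEproof}

Take a sequence of codes that satisfies \eqref{eq:constraints}, with or without screening, and let $M$ be the tuple of all messages. Information quantities are evaluated under the all-zero pattern. For each $j$, define
\begin{equation}\label{eq:Z}
Z_j\triangleq(\bX_1,\ldots,\bX_{j-1},\bY_{j+1},\ldots,\bY_L).
\end{equation}

The code induces a protocol for application $j$ alone. The sensor draws $Z_j$ from its null law and sends it. The sensor then privately draws $\bX_i$ given $\bY_i$ for $i>j$, and the center privately draws $\bY_i$ given $\bX_i$ for $i<j$, both according to $P_i$. They run the code, and the center outputs $A=\hat h_j$. This reproduces the all-zero pattern if $(\bX_j,\bY_j)\sim P_j^n$, and the pattern with a single one at $j$ if $(\bX_j,\bY_j)\sim Q_j^n$.

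Set $V_1=(Z_j,\M_{-1},\M_0,\M_1)$, omitting the screening messages if there are none, and $V_k=\M_k$ for $k\ge2$. The only message of the center inside $V_1$ has $L$ bits, so \eqref{eq:defect} holds with $K=L$. Since $Z_j$ is independent of $(\bX_j,\bY_j)$, Lemma~\ref{lem:single} gives
\begin{equation}\label{eq:perapp}
I(M;\bX_j|\bY_j,Z_j)+I(M;\bY_j|\bX_j,Z_j)\ge n(1-\epsilon_j)\rho_j(\theta_j)-o(n).
\end{equation}
Sum over $j$, and apply Lemma~\ref{lem:chain} to the $L$ pairs $(\bX_j,\bY_j)$ with empty $V$ and $B=M$:
\begin{equation}\label{eq:sum}
n\rho_\Sigma-o(n)\le I(M;\bX|\bY)+I(M;\bY|\bX).
\end{equation}

Expand both terms on the right by the chain rule over the messages. Each message contributes zero to one of the two expansions, so the right side is at most $\sum_kH(\M_k)$. A bit-string of expected length $\ell$ has entropy at most $\ell+\log(e(\ell+1))$, where the second term bounds the entropy of its length. There are at most $r+2$ messages, so $\sum_kH(\M_k)\le nR+o(n)$ by \eqref{eq:rate}. Thus $R\ge\rho_\Sigma$. A maximum-length constraint implies \eqref{eq:rate}, so the bound holds in that case too.

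\appendices

\section{Achievability Proof for Theorem~\ref{thm:main}}\label{app:ach}

\subsection{The Scheme}

We first treat the system without screening. For each $j$, choose an auxiliary $U$ that attains $\rho_j(\theta_j)$. We omit $j$ when only one application is involved. Let $(G_k,O_k)$ be the symbols of the sender and of the receiver in round $k$, namely $(X,Y)$ for odd $k$ and $(Y,X)$ for even $k$. Put
\[
I_k\triangleq I(U_k;G_k|U^{k-1}),\qquad J_k\triangleq I(U_k;O_k|U^{k-1}).
\]
The Markov chains give $J_k=I(X;Y|U^{k-1})-I(X;Y|U^k)$, and
\begin{equation}\label{eq:identities}
\sum_kI_k=I(U;X,Y),\qquad\sum_k(I_k-J_k)=\Gamma(U),\qquad J_k\le I(X;Y).
\end{equation}
Fix $\delta,\mu>0$. All random objects below are drawn independently, and conditional pmfs are defined arbitrarily on conditions of probability zero.

\emph{Codebooks.} For each application, each round $k$, and each possible tuple $\bu^{k-1}$ of earlier codewords, draw $N_k=\lceil2^{n(I_k+\delta)}\rceil$ codewords from $P^n_{U_k|U^{k-1}}(\cdot|\bu^{k-1})$. For a codeword $\bu$ and observed sequences $\mathbf g$ and $\mathbf o$, define
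\[
\lambda(\bu)\triangleq\frac{P^n_{U_k|U^{k-1}G_k}(\bu|\bu^{k-1},\mathbf g)}{P^n_{U_k|U^{k-1}}(\bu|\bu^{k-1})},\qquad
\lambda'(\bu)\triangleq\frac{P^n_{U_k|U^{k-1}O_k}(\bu|\bu^{k-1},\mathbf o)}{P^n_{U_k|U^{k-1}}(\bu|\bu^{k-1})}.
\]

\emph{Active set.} The sensor draws a set $\cA\subseteq\{1,\ldots,L\}$ with $\Pr[j\in\cA]=1-\epsilon_j$ and announces it with $L$ bits. The center declares $\hat h_j=1$ for $j\notin\cA$. If $\cA$ is empty, nothing else is sent.

\emph{Sending in round $k$.} Each terminal keeps its own record of the earlier codewords and uses the codebooks that this record selects. For each $j\in\cA$, the sender chooses an index $i_j$ by rejection sampling, as in \cite{HJMR}. It scans the codebook in order and computes $q=\lambda(\bu)2^{-n(I_k+\delta/2)}$ for each codeword. It stops with probability $q$ if $q\le1$, and moves on if $q>1$. If it never stops, it takes $i_j=1$.

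It then sends the hash $\bigoplus_{j\in\cA}f_{j,k}(i_j)$. The $f_{j,k}$ are uniformly random functions, drawn anew for each $\cA$, whose values have $\lceil nH_k\rceil$ bits, with
\begin{equation}
H_k\triangleq\sum_{j\in\cA}(I_{j,k}-J_{j,k})+s\max_jJ_{j,k}+4L\delta.
\end{equation}
The hashes of two distinct index tuples are independent and uniform.

\emph{Receiving in round $k$.} For each $j\in\cA$, the receiver lists the indices whose codewords satisfy $\lambda'(\bu)\ge2^{n(J_k-\delta)}$. A list with more than $2^{n(I_k-J_k+3\delta)}$ entries is replaced by the empty list. A tuple $(i_j)_{j\in\cA}$ is a \emph{candidate} if all but at most $s$ of its entries lie in their lists. The receiver records the first candidate that has the received hash, or an arbitrary tuple if there is none.

\emph{Checksum and decisions.} After choosing its last codewords, the sensor assigns a state $z_j$ to each application. If $j\in\cA$ and its record $\bu^r$ satisfies $(\bu^r,\bX_j)\in\mathcal T_\mu^{(n)}(P_{UX})$, then $z_j=\bu^r$. Otherwise $z_j=\bot$. It appends to $\M_r$ the $L$ flags $\mathbf 1\{z_j=\bot\}$ and the checksum
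\begin{equation}\label{eq:checksum}
\bigoplus_{j=1}^Lg_j(z_j),
\end{equation}
where the $g_j$ are uniformly random functions whose values have $\lceil n\theta_{\max}\rceil$ bits.

The center sets $\hat z_j=\bot$ if $j$ is inactive or flagged. Otherwise $\hat z_j$ is its own record. It declares $\hat h_j=0$ if and only if $\bigoplus_ig_i(\hat z_i)$ equals the received checksum, $\hat z_j\ne\bot$, and $(\hat z_j,\bY_j)\in\mathcal T_\mu^{(n)}(P_{UY})$.

\subsection{Analysis}

Fix $\cA$ and $h$. Probabilities are first averaged over the codebooks and the random functions.

\emph{Type-I error.} Consider the \emph{ideal run}, in which the receiver is told the sender's indices, and an active application with $h_j=0$. Condition on the observations and on the codewords before round $k$. Let $\gamma$ be the probability, under the target law $P^n_{U_k|U^{k-1}G_k}$, that $\lambda>2^{n(I_k+\delta/2)}$.

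If the conditioning values have positive probability under the i.i.d.\ law, each trial stops with probability $(1-\gamma)2^{-n(I_k+\delta/2)}$. Given that some trial stops, the chosen codeword has the target law conditioned on $\lambda\le2^{n(I_k+\delta/2)}$. Its law is therefore within total variation distance
\[
\gamma+\exp\big(-(1-\gamma)2^{n\delta/2}\big)
\]
of the target. Under the i.i.d.\ law, $\gamma\to0$ in probability by the law of large numbers. By induction on $k$, the joint law of the observations and the chosen codewords approaches $P_{UXY}^n$ in total variation.

Consequently, with probability tending to one, both typicality tests succeed and each chosen codeword has $\lambda'\ge2^{n(J_k-\delta)}$. The codebooks of round $k$ are independent of the observations and of the earlier codewords, and $\E[\lambda']\le1$ for a random codeword. So the expected list size before truncation is at most $N_k2^{-n(J_k-\delta)}$, and truncation has probability at most $2^{1-n\delta}$. Hence, if $|h|\le s$, the true tuple is a candidate in every round with probability tending to one.

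There are at most $2^L$ choices for the set of exceptional entries of a candidate. Thus, for large $n$, round $k$ has at most $2^L2^{n(H_k-L\delta)}$ candidates. The ideal run does not depend on the hashes, so the probability that a wrong candidate has the true hash in some round is at most $r2^{L-nL\delta}$. Outside these events, the real and ideal runs coincide and the checksums agree. An active application with $h_j=0$ is therefore accepted with probability tending to one.

\emph{Type-II error.} Let $h$ be any pattern with $h_j=1$. The state vectors $z$ and $\hat z$ do not depend on the functions $g_i$. The probability that they differ but have equal checksums is thus at most $2^{-n\theta_{\max}}$.

If $z=\hat z$ and $\hat h_j=0$, then one of at most $\prod_kN_k$ records $\bu^r$ is jointly typical with $\bX_j$ and also with $\bY_j$. By the method of types \cite[Lemma~2.6]{CK}, for a fixed record this has probability at most $2^{-n(d_\mu-o(1))}$. Here $d_\mu$ is the minimum of $D(\pi_{UXY}\|\pi_UQ)$ over the pmfs $\pi$ whose marginals $\pi_{UX}$ and $\pi_{UY}$ are entrywise within $\mu$ of $P_{UX}$ and $P_{UY}$. By compactness and lower semicontinuity,
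\[
\lim_{\mu\downarrow0}d_\mu=\sum_uP_U(u)\,c(P_{XY|U=u})=\Theta(U)+I(U;X,Y).
\]
By \eqref{eq:identities}, this event has probability at most $2^{-n(\theta_j-\eta-o(1))}$ for every choice of the codebooks, where $\eta\to0$ as $\delta,\mu\to0$.

The number of triples $(\cA,h,j)$ does not depend on $n$. By Markov's inequality, one fixed choice of codebooks and functions satisfies all the above bounds up to a constant factor.

\emph{Rate.} For nonempty $\cA$, the total length divided by $n$ is
\begin{equation}\label{eq:length}
\sum_{j\in\cA}\rho_j(\theta_j)+s\sum_k\max_jJ_{j,k}+\theta_{\max}+4rL\delta+o(1),
\end{equation}
for every pattern. Average over $\cA$, use $J_{j,k}\le I_{\max}$, and let $\delta,\mu\to0$ slowly with $n$. This proves the upper bound on $R_s^*$.

\emph{Screening.} The sensor sends the first $\lceil\sqrt n\rceil$ samples of each application. The center reports the applications whose joint type on these samples is closer to $P_j$ than to $Q_j$ in total variation. Under every pattern, the reported set equals $\{j:h_j=0\}$ with probability tending to one. The terminals intersect $\cA$ with this set and run the scheme with $s=0$ on the remaining samples. These samples are independent of the screening, so the type-II bound holds whatever its outcome. The type-I analysis applies whenever the outcome is correct. Screening takes $o(n)$ bits, which proves the upper bound on $R^*_{\rm scr}$.

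\emph{Maximum length.} The vector $(1-\epsilon_j)_j$ lies in the polytope $\{w\in[0,1]^L:\sum_jw_j\rho_j(\theta_j)=\rho_\Sigma\}$, so it is the mean of a random vertex. Each vertex has at most one fractional entry. Let $\cA$ be the support of this random vertex. Then $\Pr[j\in\cA]\ge1-\epsilon_j$, and $\sum_{j\in\cA}\rho_j(\theta_j)\le\rho_\Sigma+\rho_{\max}$ always. Substituting in \eqref{eq:length} completes the proof.

\section{Proof of Lemma~\ref{lem:single}}\label{app:lemma}

We first bound the exponent by a coupling, then establish continuity, and finally condition on the decision. Throughout, $W_t=(X^{t-1},Y_{t+1}^n)$.

Regard the decision as a last message of the center. By \eqref{eq:rect},
\[
\Pr[V=v,A=0\,|\,x^n,y^n]=a(v,x^n)\,b(v,y^n)
\]
for some $a,b\ge0$. The type-II error probability is $\beta=\sum Q^n(x^n,y^n)\,a(v,x^n)\,b(v,y^n)$.

\begin{lemma}\label{lem:coupling}
Let $\tilde P$ be a pmf of $(V,X^n,Y^n)$ with $\tilde P\le P^nab/p$ pointwise, for some $p>0$. Then
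\begin{equation}\label{eq:coupling}
\log\frac1\beta\le\log\frac1p+\sum_{t=1}^n\E_{\tilde P}\Big[\varphi\big(\tilde P_{X_tY_t|V,W_t}\big)\Big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
For each $t$ and each value $u$ of $(V,W_t)$ with positive probability, let $\nu_{t,u}\in\Delta_P$ be the conditional law of $(X_t,Y_t)$ under $\tilde P$. Let $\pi_{t,u}$ attain $c(\nu_{t,u})$ in \eqref{eq:phi}. Draw $(V,Y^n)$ from $\tilde P$. Then, for $t=1,\ldots,n$, draw
\[
X'_t\sim\pi_{t,u}(\cdot\,|Y_t),\qquad u=(V,W'_t),\quad W'_t\triangleq(X'^{\,t-1},Y_{t+1}^n).
\]

We claim that, for $t=1,\ldots,n+1$, the tuple $(V,X'^{\,t-1},Y_t^n)$ has the law of $(V,X^{t-1},Y_t^n)$ under $\tilde P$. This is clear for $t=1$. Suppose it holds for $t$. Given $(V,W'_t)=u$, the symbol $Y_t$ then follows the common $Y$-marginal of $\nu_{t,u}$ and $\pi_{t,u}$. So step $t$ is well defined, and $(X'_t,Y_t)$ has conditional law $\pi_{t,u}$. Its $X$-marginal is that of $\nu_{t,u}$, which proves the claim for $t+1$.

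Let $\Pi$ be the law of $(V,X'^n,Y^n)$. By the claim, it has the same $(V,X^n)$-marginal and the same $(V,Y^n)$-marginal as $\tilde P$. Hence $\log a$ and $\log b$ have the same finite means under the two laws. Jensen's inequality and the assumption on $\tilde P$ give, respectively,
\[
\log\frac1\beta\le\E_\Pi\Big[\log\frac{\Pi}{Q^nab}\Big],\qquad
\E_{\tilde P}\Big[\log\frac{\tilde P}{P^nab}\Big]\le\log\frac1p.
\]
On subtracting, the terms in $a$, $b$, and $H(V,Y^n)$ cancel:
\begin{equation}\label{eq:subtract}
\log\frac p\beta\le H_{\tilde P}(X^n|V,Y^n)-H_\Pi(X'^n|V,Y^n)+\E_{\tilde P}[\log P^n]-\E_\Pi[\log Q^n].
\end{equation}
The first entropy is at most $\sum_tH_{\tilde P}(X_t|Y_t,V,W_t)$. By construction, the second equals $\sum_tH_\Pi(X'_t|Y_t,V,W'_t)$. Since $\nu_{t,u}$ and $\pi_{t,u}$ have the same $Y$-marginal, the right side of \eqref{eq:subtract} is at most
\[
\sum_t\sum_u\tilde P\big[(V,W_t)=u\big]\,\big(D(\pi_{t,u}\|Q)-D(\nu_{t,u}\|P)\big).
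\]
This is the sum in \eqref{eq:coupling}.
\end{IEEEproof}

\begin{lemma}\label{lem:cont}
On joint pmfs with $P_{XY}\in\Delta_P$, the quantities $\Theta(U)$, $I(U;X|Y)$, and $I(U;Y|X)$ are uniformly continuous in total variation, with a modulus that does not depend on the alphabet of $U$. The set of pairs $(\Gamma(U),\Theta(U))$ of $r$-round auxiliaries is compact. Each pair is attained with every $U_k$ taking at most $\max\{|\mathcal X|,|\mathcal Y|\}+2$ values.
\end{lemma}
\begin{IEEEproof}
The function $c$ is convex and lower semicontinuous. It is bounded on $\Delta_P$, because $0\le c(\nu)\le D(\nu\|Q)$ and $D(P\|Q)<\infty$. If $\nu_m\to\nu$, we can write $\nu_m=(1-\eta_m)\nu+\eta_m\nu'_m$ with $\nu'_m\in\Delta_P$ and $\eta_m\to0$. Convexity then gives $\varlimsup_mc(\nu_m)\le c(\nu)$. So $c$ and $\varphi$ are continuous.

For a continuous $f$ on $\Delta_P$ and $\eta>0$, there is a constant $K_\eta$ such that $|f(\nu)-f(\nu')|\le\eta+K_\eta\|\nu-\nu'\|_1$. Any two pmfs $F,F'$ of $(U,X,Y)$ satisfy
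\[
\sum_uF(u)\,\|F_{XY|u}-F'_{XY|u}\|_1\le2\|F-F'\|_1.
\]
The averages of $f$ over their conditional laws thus differ by at most $\eta+(2K_\eta+\max|f|)\|F-F'\|_1$. Taking for $f$ the function $\varphi$ and the two conditional entropies proves the first statement.

View an $r$-round auxiliary as a tree whose nodes $u^k$ carry the conditional laws of $(X,Y)$. Up to constants, $\Gamma$ and $\Theta$ are averages of functions of the laws at the leaves. At a node where the sensor speaks, all children have the same conditional law of $Y$ given $X$. We may therefore change their weights, keeping their laws and subtrees, as long as the average $X$-marginal is preserved. Preserving this marginal and the two averages imposes $|\mathcal X|+2$ linear equations. By Carath\'eodory's theorem, at most $|\mathcal X|+2$ children need positive weight. The center's nodes are treated likewise. With bounded alphabets the kernels range over a compact set, and compactness follows from continuity.
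\end{IEEEproof}

We now prove Lemma~\ref{lem:single}. Let $T$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Define
\[
U_1\triangleq(T,W_T,V_1),\qquad U_k\triangleq V_k\ \ (k\ge2),\qquad(X,Y)\triangleq(X_T,Y_T).
\]
Let $p=\Pr_P[A=0]$, so that $p\ge1-\epsilon-o(1)$. Let $\tilde P$ be the null law conditioned on $A=0$. A tilde marks quantities computed under $\tilde P$. Lemma~\ref{lem:coupling} gives
\begin{equation}\label{eq:thetatilde}
\tilde\Theta(U)\ge\theta-o(1).
\end{equation}

For any random variables $F_1,F_2,F_3$,
\begin{equation}\label{eq:condition}
p\,\tilde I(F_1;F_2|F_3)\le I(F_1;F_2|F_3,A)\le I(F_1,A;F_2|F_3).
\end{equation}
Under the null law, $(T,W_T)$ is independent of $(X,Y)$. By \eqref{eq:condition} and Lemma~\ref{lem:chain},
\[
p\,\tilde I(U;X|Y)\le\frac1n\sum_tI(V,A;X_t|Y_t,W_t)\le\frac{I(V;X^n|Y^n)+1}{n}.
\]
Adding the symmetric inequality yields
\begin{equation}\label{eq:gammatilde}
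p\,\tilde\Gamma(U)\le\frac{I(V;X^n|Y^n)+I(V;Y^n|X^n)+2}{n}.
\end{equation}

It remains to restore the Markov chains. For odd $k$, \eqref{eq:condition}, Lemma~\ref{lem:chain}, and \eqref{eq:defect} give
\begin{align}
p\,\tilde I(U_k;Y|X,U^{k-1})&\le\frac1n\sum_tI(V_k,A;Y_t|X_t,W_t,V^{k-1})\nonumber\\
&\le\frac1nI(V_k,A;Y^n|X^n,V^{k-1})\le\frac{K+1}{n}.\label{eq:markov}
\end{align}
For even $k$, the same holds with $X$ and $Y$ exchanged. Because the samples are independent,
\begin{equation}\label{eq:marginal}
p\,D(\tilde P_{XY}\|P)\le I(A;X,Y)\le\frac1n\sum_tI(A;X_t,Y_t)\le\frac1n.
\end{equation}
Define an $r$-round auxiliary by
\[
P'\triangleq P\prod_{k\text{ odd}}\tilde P_{U_k|U^{k-1}X}\prod_{k\text{ even}}\tilde P_{U_k|U^{k-1}Y}.
\]
By the chain rule, $D(\tilde P_{UXY}\|P')$ is the sum of $D(\tilde P_{XY}\|P)$ and the $r$ conditional mutual informations just bounded. It is thus at most $(1+r(K+1))/(np)$, which tends to zero.

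By Pinsker's inequality and Lemma~\ref{lem:cont}, the values of $\Theta$ and $\Gamma$ under $P'$ and under $\tilde P$ differ by $o(1)$. Every limit point of $(\tilde\Gamma(U),\tilde\Theta(U))$ is therefore attained by an $r$-round auxiliary. With \eqref{eq:thetatilde}, this shows $\tilde\Gamma(U)\ge\rho(\theta)-o(1)$. Substituting in \eqref{eq:gammatilde} proves the lemma.

\section{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}

For the converse, regard the channel output sequence as the message $M$ and the channel noise as private randomness of the sensor. Then \eqref{eq:sum} holds. Moreover, $I(M;\bY|\bX)=0$ and $I(M;\bX|\bY)\le I(M;\bX)\le n\kappa C$. So $\kappa C\ge\rho_\Sigma$.

For achievability, pad the message of the maximum-length scheme in Appendix~\ref{app:ach} to a fixed length. Send it with a channel code of rate below $C$ and vanishing maximal error probability. The center applies its rule to the decoded message, and declares all applications in alert if this message is malformed. The type-I error probabilities grow by $o(1)$.

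For the type-II error, the decoded message and $\hat z$ depend on the functions $g_j$ only through the transmitted value \eqref{eq:checksum}. Condition on this value and on all randomness other than the $g_j$. If $\hat z\ne z$, then $\bigoplus_jg_j(\hat z_j)$ is still uniform, so it equals the decoded checksum with probability at most $2^{-n\theta_{\max}}$. The case $\hat z=z$ and the selection of a fixed code are unchanged.

\section{Proof of Theorem~\ref{thm:ind}}\label{app:ind}

Erasing $U$ independently scales $I(U;X)$ and $I(U;Y)$ by the same factor. In the definitions of $\rho$ and $R_{\rm AC}$ we may thus require $I(U;Y)=\theta$. Since $I(U;X|Y)=I(U;X)-I(U;Y)$, we obtain $\rho(\theta)=R_{\rm AC}(\theta)-\theta$. The claim \eqref{eq:ind} becomes
\begin{equation}\label{eq:ind2}
R_s^*=(1-\epsilon)\big(L\rho(\theta)+(s+1)\theta\big).
\end{equation}

For achievability, use a minimizer with $I(U;Y)=\theta$. Let $\cA$ contain all applications with probability $1-\epsilon$ and be empty otherwise. Then $J_1=\theta$, and \eqref{eq:length} gives \eqref{eq:ind2}.

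For the converse, let $\bY_*\triangleq(\bY_{s+2},\ldots,\bY_L)$. Under the all-zero pattern,
\begin{equation}\label{eq:indchain}
nR+o(n)\ge I(M;\bX|\bY_*)=\sum_{j=1}^LI(M;\bX_j|\bX_1,\ldots,\bX_{j-1},\bY_*).
\end{equation}

Let $j\ge s+2$. The sequences $\bY_{s+2},\ldots,\bY_{j-1}$ are independent of $\bX_j$ given $(\bY_j,Z_j)$, so the $j$-th term is at least $I(M;\bX_j|\bY_j,Z_j)$. Communication is one-way, so the second term in \eqref{eq:perapp} vanishes. The $j$-th term is therefore at least $n(1-\epsilon)\rho(\theta)-o(n)$.

Let $j\le s+1$, and put $V\triangleq(M,\bY_*)$. By independence across applications, the $j$-th term is at least
\begin{equation}\label{eq:split}
I(V;\bX_j)=I(V;\bX_j|\bY_j)+I(V;\bY_j).
\end{equation}
Consider the two patterns in which the other $s$ applications among the first $s+1$ are in alert, the last $L-s-1$ are not, and $h_j$ is free. The center's observations for these $s$ applications are independent of everything else, so they act as its private randomness. The law of $V$ given $\bX_j$ is the same as under the all-zero pattern, because alerts do not change the law of $\bX$.

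Thus $V$, followed by $\hat h_j$, is a one-way protocol for application $j$ with errors at most $\alpha_{j,n}$ and $\beta_{j,n}$. By Lemma~\ref{lem:single}, the first term on the right of \eqref{eq:split} is at least $n(1-\epsilon)\rho(\theta)-o(n)$. Under $h_j=1$, the pair $(V,\bY_j)$ follows the product of its null marginals. Data processing then gives
\[
I(V;\bY_j)\ge(1-\alpha_{j,n})\log\frac1{\beta_{j,n}}-1\ge n(1-\epsilon)\theta-o(n).
\]
Summing the bounds in \eqref{eq:indchain} proves \eqref{eq:ind2}.

\section{Proof of Theorem~\ref{thm:bc}}\label{app:bc}

\emph{Achievability.} The sensor selects a set $S$ with probability $\sigma_S$, or the empty set with the remaining probability, and announces it on the common link. Centers outside $S$ declare all applications in alert.

For each $i\in S$, run the scheme of Appendix~\ref{app:ach} with all applications active and with two consecutive sensor rounds, using $U_0^S$ and then $U_i^S$. Its analysis did not use that the senders alternate. Both centers have the same null statistics, so the same first-round codewords and hash serve both. This hash is sent on the common link. The second hash, the flags, and the checksum are sent on link $i$. After division by $L$, the rates exceed those in \eqref{eq:bc} by $O((s+1)/L)$. Letting $L\to\infty$ proves achievability.

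\emph{Converse.} The five information quantities that \eqref{eq:bc} associates with a set $S$ depend only on $P_{U_0|X}$, $P_{U_1|U_0X}$, and $P_{U_2|U_0X}$. As in Lemma~\ref{lem:cont}, we can reduce each $U_i$ to $|\mathcal X|+2$ values for each $u_0$, and then $U_0$ to $|\mathcal X|+5$ values. The five quantities therefore range over a compact set, and the region \eqref{eq:bc} is closed. It suffices to show that it contains every tuple achievable for some $L$.

The constraints involve each center separately. We may thus assume that under the null hypothesis both centers observe the same sequences $\bY_j$. Fix $j$, write $(X^n,Y^n)=(\bX_j,\bY_j)$, and use the reduction of Section~\ref{sec:converse} with $Z_j$ from \eqref{eq:Z}. Let $A$ be the set of centers that accept the null hypothesis for application $j$, so that $H(A)\le2$. Put $p_{j,S}\triangleq\Pr[A=S]$ and
\[
U_0\triangleq(T,W_T,Z_j,\M_0),\qquad U_i\triangleq\M_i,\qquad(X,Y)\triangleq(X_T,Y_T).
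\]
Pass to a subsequence along which every $p_{j,S}$ converges to some $\sigma_{j,S}$. Then $\sum_{S\ni i}\sigma_{j,S}\ge1-\epsilon_i$.

Write $I_S$ for mutual information conditioned on $A=S$. The second inequality in \eqref{eq:condition} and Lemma~\ref{lem:chain} give
\begin{subequations}\label{eq:bcrates}
\begin{align}
n\sum_Sp_{j,S}\,I_S(U_0;X|Y)&\le I(\M_0;\bX_j|\bY_j,Z_j)+2,\\
n\sum_Sp_{j,S}\,I_S(U_i;X|U_0,Y)&\le I(\M_i;\bX_j|\bY_j,Z_j,\M_0)+2.
\end{align}
\end{subequations}
By Lemma~\ref{lem:chain} applied across applications, the mutual informations on the right sum over $j$ to at most $H(\M_0)$ and $H(\M_i)$. These entropies are at most $nLR_0+o(n)$ and $nLR_i+o(n)$.

Now let $\sigma_{j,S}>0$. For $i\in S$, the event $A=S$ implies that center $i$ accepts. Lemma~\ref{lem:coupling}, with $V=(Z_j,\M_0,\M_i)$ and $p=p_{j,S}$, shows that $\Theta_i(U_0,U_i)\ge\theta_i-o(1)$ under the law conditioned on $A=S$. As in \eqref{eq:markov} and \eqref{eq:marginal},
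\[
I_S(U_0,U_1,U_2;Y|X)+D(P_{XY|A=S}\|P)\le\frac{4}{n\,p_{j,S}}.
\]
The conditioned law is thus within $o(1)$ in total variation of $P\cdot P_{U_0U_1U_2|X,A=S}$, which satisfies the required Markov chain. Each of the five quantities is a functional covered by Lemma~\ref{lem:cont}, or a difference of two such functionals. Along a further subsequence, they therefore converge to the values of some auxiliaries $(U_0^{j,S},U_1^{j,S},U_2^{j,S})\to X\to Y$.

Finally, set $\sigma_S=\frac1L\sum_j\sigma_{j,S}$. If $\sigma_S>0$, select $j$ independently of $(X,Y)$ with probability proportional to $\sigma_{j,S}$, use the auxiliaries of $(j,S)$, and include $j$ in $U_0^S$. All five quantities are linear under this time-sharing. The exponent bounds are preserved, and averaging \eqref{eq:bcrates} over $j$ gives the rate bounds in \eqref{eq:bc}.

\end{document}
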